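# A Short Proof of an Accelerated Complexity Bound for Stochastic Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao bounded the number of stochastic gradients needed to reach a small duality gap, with high probability, in a composite saddle-point problem that is strongly convex in the primal variable. We give a short, self-contained proof of this bound, with the same norms, oracles and type of proximal subproblem, and with no larger constants. The original primal-dual subroutine is replaced by dual extrapolation on a time-varying operator. Its analysis rests on one elementary inequality, used once for the iterates and once for the noise. Strong convexity then enters through one inequality on a line segment. The argument also removes an iterated logarithm from the high-probability bound, and a logarithm and an assumption from the bound in expectation.

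## 1. Introduction.

Fix nonempty compact convex sets $\mathcal X$ and $\mathcal Y$ in finite-dimensional real normed spaces $\mathbb X$ and $\mathbb Y$. We study the saddle-point problem (SPP)

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[S(x,y)\triangleq f(x)+g(x)+\Phi(x,y)-J(y)\big]\tag{1.1}$$

under the following conditions.

- The functions $g$ and $J$ are closed, proper and convex, and their domains meet $\mathcal X$ and $\mathcal Y$, respectively.
- The function $f$ is differentiable near $\mathcal X$. On $\mathcal X$ it is $\mu$-strongly convex, with $\mu\ge0$, and its gradient is $L$-Lipschitz.
- The function $\Phi$ is convex in $x$, concave in $y$ and differentiable near $\mathcal X\times\mathcal Y$. On this set,

$$\begin{aligned}\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|_*&\le L_{xx}\|x-x'\|+L_{yx}\|y-y'\|,\\ \|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|_*&\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}\tag{1.2}$$

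The task is to find a pair whose duality gap is at most $\epsilon$.

### 1.1. Stochastic first-order oracles.

One oracle call returns unbiased estimates of $\nabla f$, $\nabla_x\Phi$ and $\nabla_y\Phi$ at points chosen by the algorithm. The three errors are sub-Gaussian with levels $\sigma_{x,f}$, $\sigma_{x,\Phi}$ and $\sigma_y$, in the sense of Assumption 3.1. We put $\sigma_x\triangleq\sigma_{x,f}+\sigma_{x,\Phi}$. The *oracle complexity* is the number of calls.

### 1.2. Related work.

#### 1.2.1. Convex $f$.

Mirror-Prox (Nemirovski [12]) and dual extrapolation (Nesterov [14]) solve smooth deterministic SPPs with $O(1/\epsilon)$ calls. Juditsky et al. [8] allowed noisy gradients, and Chen et al. [2] obtained the accelerated dependence on $L$.

For minimization, acceleration can be obtained by evaluating the gradients of an extragradient or optimistic method at running averages. This idea appears in Diakonikolas and Orecchia [4], Cutkosky [3], Kavis et al. [10] and Joulani et al. [6]. Our subroutine is a composite saddle-point version, with a fixed parameter, of the dual extrapolation template of Antonakopoulos et al. [1]. Lemma 5.1 is a form of the optimistic regret bound of Rakhlin and Sridharan [16]. We treat the noise with the auxiliary sequence and the tail bound of Nemirovski et al. [13].

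#### 1.2.2. Strongly convex $f$.

Juditsky and Nemirovski [7] and Hamedani and Aybat [5] treated exact gradients with $L_{yy}=0$. The general case is the main theorem of Zhao [18, Theorem 4.2]. It gives an $\epsilon$-duality gap with probability at least $1-\nu$ after

$$O\!\left(\Big(\sqrt{\frac L\mu}+\frac{L_{xx}}\mu\Big)\log\frac1\epsilon+\frac{L_{yx}}{\sqrt{\mu\epsilon}}+\frac{L_{yy}}\epsilon+\Big(\frac{\sigma_x^2}{\mu\epsilon}+\frac{\sigma_y^2}{\epsilon^2}\Big)\log\frac{\log(1/\epsilon)}\nu\right)\tag{1.3}$$

calls. The method restarts a primal-dual hybrid gradient (PDHG) subroutine on shrinking balls. We keep the shrinking balls, which Juditsky and Nesterov [9] had used for minimization.

Yan et al. [17] showed that the duality gap itself can drive the restarts in Euclidean problems that are both strongly convex and strongly concave. Their Lemmas 1 and 3 are the closest precedent for our Lemma 4.1. Lan and Li [11] obtain stochastic bounds in terms of a single smoothness constant. Podlipnova et al. [15] improve the dependence on $L_{xx}$ and $L_{yy}$ for unconstrained Euclidean problems that are also strongly concave. We know of no proof of (1.3) in its full generality other than the one in [18].

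### 1.3. Main contributions.

**(I) A short proof of (1.3).** The analysis in [18] couples four parameter sequences through nine conditions and estimates five cross terms of a long recursion. Its restart argument tracks the distances from an iterate and from a best response to the saddle point, and joins the stages by a Markov chain. Three observations replace this work.

1. After the two variables are rescaled, all the smooth terms form one time-varying operator. Convexity alone bounds the gap by the regret against this operator, and smoothness enters through one Lipschitz estimate.
2. One regret inequality, with the single parameter $\beta=\epsilon/8$, controls both the iterates and the noise.
3. Strong convexity along a segment turns a bound on the gap over a ball into a bound on the whole gap. This needs neither a saddle point nor strong concavity in $y$.

The regret, averaging and concentration tools are known, as credited above, and we prove each in the form needed. Our contribution is the reduction of the theorem to them. The subroutine differs from that of [18]; see Section 4.4.

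**(II) Sharper bounds.** Each term of our explicit bound is at most the corresponding term in [18], as Table 1 shows, and the iterated logarithm disappears. In expectation, we remove the factor $\log(1/\epsilon)$ from the noise terms of [18, Theorem 4.3], together with its assumption that $g$ and $J$ have closed domains.

**Table 1.** Coefficients in the two explicit bounds. The quantities $U$, $\Omega_X$, $\Omega_Y$ and $K$ are defined in Section 4, and $\ell\triangleq\log\big(6[\log_2(\mu U^2/(4\epsilon))+2]/\nu\big)$.

| Term | [18, Theorem 4.2] | Theorem 4.1 below |
|---|---|---|
| $K$ | $3$ | $2$ |
| $K\sqrt{L\Omega_X/\mu}$ | $64$ | $64$ |
| $KL_{xx}\Omega_X/\mu$ | $2048$ | $1024$ |
| $L_{yx}\sqrt{\Omega_X\Omega_Y/(\mu\epsilon)}$ | $256^2$ | $1240$ |
| $L_{yy}\Omega_Y/\epsilon$ | $64^2$ | $256$ |
| $\sigma_x^2/(\mu\epsilon)$ | $1024^2\big((4\Omega_X+1)\ell+4\Omega_X\big)$ | $256^2\,\Omega_X\log(3/\nu)$ |
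| $\sigma_y^2\Omega_Y/\epsilon^2$ | $1024^2(1+\ell)$ | $64^2\log(3/\nu)$ |

### 1.4. Notation.

The argument of $\|\cdot\|$ or $\|\cdot\|_*$ determines which norm or dual norm is meant. We write $\mathcal B(c,R)$ for the closed ball of radius $R$ about $c\in\mathbb X$, and $u_+$ for $\max\{u,0\}$.

### 1.5. Organization.

Section 2 collects definitions. Section 3 presents the subroutine and its guarantee, which is proved in Section 5. Section 4 derives the complexity bounds for $\mu>0$.

## 2. Preliminaries.

### 2.1. Strong convexity and prox-functions.

A function $\psi$ is $m$-strongly convex on a convex set if, for all $u,u'$ in the set and all $s\in(0,1)$,

$$\psi\big((1-s)u+su'\big)\le(1-s)\psi(u)+s\psi(u')-\tfrac m2s(1-s)\|u-u'\|^2 .$$

If $u$ is a minimizer, letting $s\downarrow0$ gives

$$\psi(u')\ge\psi(u)+\tfrac m2\|u'-u\|^2.\tag{2.1}$$

A *prox-function of size* $\Theta>0$ on a compact convex set is a closed, $1$-strongly convex function on that set with values in $[0,\Theta]$. Taking $s=1/2$ shows that the set then has diameter at most $\sqrt{8\Theta}$. The standard example is the Bregman distance $D_h(\cdot,u_0)$ from a fixed point $u_0$, where $h$ is a distance generating function.

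### 2.2. Primal function and duality gaps.

Let $\mathcal X_g\triangleq\mathcal X\cap\operatorname{dom}g$ and $\mathcal Y_J\triangleq\mathcal Y\cap\operatorname{dom}J$. The primal function $\bar S(x)\triangleq\sup_{y\in\mathcal Y_J}S(x,y)$ is closed and $\mu$-strongly convex on $\mathcal X$, and finite on $\mathcal X_g$. For $(x,y)\in\mathcal X_g\times\mathcal Y_J$ and a closed convex set $\mathcal X'\subseteq\mathcal X$ that meets $\mathcal X_g$, define

$$P(x)\triangleq\bar S(x)-\min_{\mathcal X}\bar S,\qquad G_{\mathcal X'}(x,y)\triangleq\bar S(x)-\min_{x'\in\mathcal X'}S(x',y).$$

The *duality gap* is $G\triangleq G_{\mathcal X}$. Weak duality gives $0\le P(x)\le G(x,y)$.

## 3. Convex $f$: the subroutine and its convergence.

### 3.1. Algorithm description.

Let $\mathcal X'$ be as in Section 2.2. Let $\omega_X$ and $\omega_Y$ be prox-functions on $\mathcal X'$ and $\mathcal Y$, of sizes $\Theta_X$ and $\Theta_Y$. For $z=(x,y)$ in $\mathcal Z\triangleq\mathcal X'\times\mathcal Y$, put

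$$r(z)\triangleq g(x)+J(y),\qquad\omega(z)\triangleq\omega_X(x)/\Theta_X+\omega_Y(y)/\Theta_Y .$$

The coupling and the noise are summarized by

$$M\triangleq L_{xx}\Theta_X+L_{yx}\sqrt{\Theta_X\Theta_Y}+L_{yy}\Theta_Y,\qquad\sigma^2\triangleq\Theta_X\sigma_x^2+\Theta_Y\sigma_y^2 .$$

Given an accuracy $\epsilon>0$ and a confidence parameter $\lambda\ge1$, the number of iterations is

$$T\triangleq1+\left\lfloor\sqrt{\frac{128L\Theta_X}\epsilon}+\frac{64M}\epsilon+\frac{1024\lambda\sigma^2}{\epsilon^2}\right\rfloor.\tag{3.1}$$

We use the weights $a_t\triangleq(2t-1)/T^2$, whose partial sums are $A_t=t^2/T^2$. Once the iterates $z^i=(x^i,y^i)$ with $i<t$ are known, define on $\mathcal Z$ the operator

$$F_t(x,y)\triangleq\left(\nabla f\Big(\frac{\sum_{i<t}a_ix^i+a_tx}{A_t}\Big)+\nabla_x\Phi(x,y),\ -\nabla_y\Phi(x,y)\right).\tag{3.2}$$

One oracle call gives an estimate $\widehat F_t(z)$ of $F_t(z)$.

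**Algorithm 1** (dual extrapolation).

*Initialize* $\beta:=\epsilon/8$ and $\psi_0:=\beta\omega$. *For* $t=1,\dots,T$:

$$\begin{aligned}w^t&:=\operatorname*{argmin}_{\mathcal Z}\ \psi_{t-1},&\quad p^t&:=\widehat F_t(w^t),\\ z^t&:=\operatorname*{argmin}_{\mathcal Z}\ \big\{\psi_{t-1}+a_t(r+\langle p^t,\cdot\rangle)\big\},&\quad q^t&:=\widehat F_t(z^t),\\ \psi_t&:=\psi_{t-1}+a_t(r+\langle q^t,\cdot\rangle).\end{aligned}\tag{3.3}$$

*Output* $\bar z=(\bar x,\bar y):=\sum_{t=1}^Ta_tz^t$.

The objectives in (3.3) are closed, proper and strongly convex on a compact set, so their minimizers exist and are unique. The points $z^t$ and $\bar z$ lie in $\mathcal X_g\times\mathcal Y_J$.

When $\omega_X$ and $\omega_Y$ are Bregman distances, $w^1$ is the pair of their centers. Every later minimization splits into one Bregman proximal projection for $g$ on $\mathcal X'$ and one for $J$ on $\mathcal Y$. The proximal work per oracle call is therefore the same as in [18].

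### 3.2. Assumption on the noise.

**Assumption 3.1.** At every call, each of the three gradient errors $\delta$, with its level $\varsigma\in\{\sigma_{x,f},\sigma_{x,\Phi},\sigma_y\}$, satisfies

$$\mathbb E[\delta\mid\mathcal F]=0,\qquad\mathbb E\big[\exp(\|\delta\|_*^2/\varsigma^2)\mid\mathcal F\big]\le e.\tag{3.4}$$

Here $\mathcal F$ is the history before the call, which determines the query points.

This is the noise model of [18]. A level equal to zero means an exact gradient, and the corresponding terms below are omitted.

### 3.3. Convergence result.

**Proposition 3.1.** *Under Assumption 3.1, Algorithm 1 makes $2T$ oracle calls, and*

$$\Pr\{G_{\mathcal X'}(\bar x,\bar y)>s\epsilon\}\le2e^{-s\lambda}\qquad\text{for all }s\ge1 .$$

The proof is in Section 5.

**Remark 3.1.** With $\mathcal X'=\mathcal X$, $s=1$ and $\lambda=\log(3/\nu)$, this gives the high-probability oracle complexity of [18] for $\mu=0$. Unlike the method given there for that case, Algorithm 1 needs $\epsilon$ and the two sizes in advance.

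## 4. Strongly convex $f$: restarts and oracle complexity.

In this section $\mu>0$.

### 4.1. Rescaled prox-functions and localization.

**Assumption 4.1.** The diameter of $\mathcal X$ is at most $U$, and $\omega_Y$ is a prox-function of size $\Omega_Y$ on $\mathcal Y$. There is a function $h$ on $\mathcal B(0,1)$ such that, for all $c\in\mathcal X$ and $R>0$,

$$\omega_{c,R}(x)\triangleq R^2h\big((x-c)/R\big)$$

is a prox-function of size $\Omega_XR^2$ on $\mathcal X\cap\mathcal B(c,R)$.

**Remark 4.1.** Any prox-function $h$ of size $\Omega_X$ on the unit ball will do. In the notation of [18], take

$$h=D_{h_{\mathcal X}}(\cdot,0),\qquad\Omega_X=\Omega'_{h_{\mathcal X}},\qquad\omega_Y=D_{h_{\mathcal Y}}(\cdot,y_0),\qquad\Omega_Y=\Omega_{h_{\mathcal Y}}.$$

The strong convexity and the size of $\omega_{c,R}$ are the two properties of the rescaled distance that are stated and used in [18, Section 4.1].

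The next lemma is the only use of $\mu>0$ in the proof of Theorem 4.1.

**Lemma 4.1.** *Let $c\in\mathcal X_g$, $R>0$, $\mathcal X'=\mathcal X\cap\mathcal B(c,R)$ and $\rho=\mu R^2/2$. If $(\bar x,\bar y)\in\mathcal X_g\times\mathcal Y_J$ and $E=G_{\mathcal X'}(\bar x,\bar y)$, then*

$$G(\bar x,\bar y)\le E+\frac{\big(E+P(c)-\rho\big)_+^2}{4\rho}.$$

*Proof.* The function $\phi\triangleq\bar S(\bar x)-S(\cdot,\bar y)$ is $\mu$-strongly concave on $\mathcal X_g$, with supremum $G(\bar x,\bar y)$. It is at most $E$ on $\mathcal X'$, and $\phi(c)\ge\bar S(\bar x)-\bar S(c)\ge-P(c)$.

Let $x\in\mathcal X_g\setminus\mathcal X'$, so that $\|x-c\|=(1+\tau)R$ for some $\tau>0$. The point $u=(x+\tau c)/(1+\tau)$ lies in $\mathcal X'$. Hence

$$(1+\tau)E\ge(1+\tau)\phi(u)\ge\phi(x)-\tau P(c)+\rho\tau(1+\tau).$$

Thus $\phi(x)\le E+\tau(E+P(c)-\rho)-\rho\tau^2$. Maximizing over $\tau\ge0$ finishes the proof. ∎

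### 4.2. Stochastic restart scheme.

**Algorithm 2** (restarts).

*Input* $x_0\in\mathcal X$, $\epsilon\in(0,\mu U^2/4]$ and $\nu\in(0,1]$. Set $K:=\lceil\log_2(\mu U^2/(4\epsilon))\rceil+1$.

*For* $k=1,\dots,K$:

1. Set $\epsilon_k:=2^{K-k}\epsilon$, $\ \lambda_k:=(K-k+1)\log(3/\nu)$ and $R_k:=\sqrt{8\epsilon_k/\mu}$.
2. Run Algorithm 1 on $\mathcal X_k:=\mathcal X\cap\mathcal B(x_{k-1},R_k)$, with accuracy $\epsilon_k$ and confidence parameter $\lambda_k$. Use the prox-functions $\omega_{x_{k-1},R_k}$ and $\omega_Y$, of sizes $\Omega_XR_k^2$ and $\Omega_Y$. Call the output $(x_k,y_k)$.

*Output* $(x_K,y_K)$.

Since $R_1\ge U$, we have $\mathcal X_1=\mathcal X$. For $k\ge2$, the set $\mathcal X_k$ contains $x_{k-1}\in\mathcal X_g$. Also $\lambda_k\ge\log3>1$. Every stage is therefore well defined.

**Theorem 4.1.** *Under Assumptions 3.1 and 4.1, Algorithm 2 satisfies $G(x_K,y_K)\le\epsilon$ with probability at least $1-\nu$. Its number of oracle calls is at most*

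$$\begin{aligned}&\left(2+64\sqrt{\frac{L\Omega_X}\mu}+1024\frac{L_{xx}\Omega_X}\mu\right)K+1240\,L_{yx}\sqrt{\frac{\Omega_X\Omega_Y}{\mu\epsilon}}+256\frac{L_{yy}\Omega_Y}\epsilon\\&\qquad+\left(256^2\frac{\Omega_X\sigma_x^2}{\mu\epsilon}+64^2\frac{\Omega_Y\sigma_y^2}{\epsilon^2}\right)\log\frac3\nu .\end{aligned}\tag{4.1}$$

*Proof.* Let $E_k\triangleq G_{\mathcal X_k}(x_k,y_k)$. Proposition 3.1, applied conditionally on the earlier stages, gives

$$\Pr\{E_k>s\epsilon_k\}\le2e^{-s\lambda_k}\qquad(s\ge1).\tag{4.2}$$

By a union bound, $E_k\le\epsilon_k$ for all $k$, except with probability at most $2\sum_{j\ge1}(\nu/3)^j\le\nu$.

On this event, $G(x_k,y_k)\le\epsilon_k$ by induction. The case $k=1$ holds because $\mathcal X_1=\mathcal X$. For $k\ge2$, the induction hypothesis gives $P(x_{k-1})\le2\epsilon_k$, so

$$E_k+P(x_{k-1})\le3\epsilon_k<4\epsilon_k=\mu R_k^2/2 .$$

Lemma 4.1 now yields $G(x_k,y_k)\le E_k\le\epsilon_k$.

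To count the calls, put $\Theta_X=8\Omega_X\epsilon_k/\mu$ and $\Theta_Y=\Omega_Y$ in (3.1). Stage $k$ uses at most

$$\begin{aligned}&2+64\sqrt{\frac{L\Omega_X}\mu}+1024\frac{L_{xx}\Omega_X}\mu+128\sqrt8\,L_{yx}\sqrt{\frac{\Omega_X\Omega_Y}{\mu\epsilon_k}}+128\frac{L_{yy}\Omega_Y}{\epsilon_k}\\&\qquad+\left(128^2\frac{\Omega_X\sigma_x^2}{\mu\epsilon_k}+2048\frac{\Omega_Y\sigma_y^2}{\epsilon_k^2}\right)\lambda_k\end{aligned}$$

calls. Summing over $j=K-k\ge0$ gives (4.1), because

$$\sum_{j\ge0}2^{-j/2}=2+\sqrt2,\qquad\sum_{j\ge0}2^{-j}=2,\qquad\sum_{j\ge0}\frac{j+1}{2^j}=4,\qquad\sum_{j\ge0}\frac{j+1}{4^j}=\frac{16}9 .\qquad∎$$

### 4.3. Convergence in expectation.

Lemma 4.1 also applies when a stage misses its target. This gives a bound in expectation without any uniform bound on $G$.

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, Algorithm 2 with $\nu=3/16$ satisfies $\mathbb E[G(x_K,y_K)]\le3\epsilon$. Consequently, for $\varepsilon\in(0,\mu U^2/2]$, the choice $\epsilon=\varepsilon/3$ gives an expected duality gap of at most $\varepsilon$, with oracle complexity*

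$$O\!\left(\Big(\sqrt{\frac L\mu}+\frac{L_{xx}}\mu\Big)\log\frac{\mu U^2}\varepsilon+\frac{L_{yx}}{\sqrt{\mu\varepsilon}}+\frac{L_{yy}}\varepsilon+\frac{\sigma_x^2}{\mu\varepsilon}+\frac{\sigma_y^2}{\varepsilon^2}\right).$$

*The dependence on $\Omega_X$ and $\Omega_Y$ is that of (4.1).*

*Proof.* Put $W_k\triangleq(E_k-\epsilon_k)_+$ and $W\triangleq\sum_kW_k$. For $k\ge2$, let $u$ minimize $\bar S$ on $\mathcal X_k$. Since $S(u,y_k)\le\bar S(u)$, we have $P(x_k)\le E_k+P(u)$. If $\|u-x_{k-1}\|<R_k$, then $P(u)=0$ by convexity. Otherwise, (2.1) gives $P(u)\le P(x_{k-1})-4\epsilon_k$. In both cases,

$$P(x_k)\le\epsilon_k+W_k+\big(P(x_{k-1})-4\epsilon_k\big)_+ .$$

Starting from $P(x_1)\le E_1$, induction gives $P(x_k)\le\epsilon_k+W_1+\dots+W_k$. Lemma 4.1 at stage $K$ then yields

$$G(x_K,y_K)\le\epsilon+W+\frac{W^2}{16\epsilon},\tag{4.3}$$

which is immediate if $K=1$.

By (4.2), $\Pr\{W_k>s\epsilon_k\}\le2e^{-\lambda_k}e^{-s}$ for all $s\ge0$. Integrating against $2s\,ds$ gives

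$$\mathbb E[W_k^2]\le4e^{-\lambda_k}\epsilon_k^2=4^{-(K-k+1)}\epsilon^2 .$$

Minkowski's inequality shows that $\mathbb E[W^2]\le\epsilon^2$. Taking expectations in (4.3) proves the first claim, and (4.1) gives the complexity. ∎

### 4.4. Discussions.

#### 4.4.1. Relation to the original algorithm.

Theorem 4.2 of [18] is worded for its own restart scheme, Algorithm 2S. We have proved its guarantee for Algorithm 2, and we assert no guarantee for the PDHG iterates.

The literal wording in the arXiv text would first need a corrected stepsize. The dual stepsize in [18, Proposition 4.2] is $O(R)$ when $\sigma_y>0$, apparently through a misprint. To see the effect, take $\mathcal X=[0,U]$, $\mathcal Y=[0,1]$, $S(x,y)=x^2/(2U^2)+y$ and $\epsilon=1/4$. Use Euclidean distances, exact gradients and declared noise levels equal to $1$. As $U\to0$, the iteration count stays bounded while the dual stepsize tends to zero. A run started at $y=0$ therefore ends with gap at least $1-o(1)$. Theorem 4.1 confirms that the stated complexity bound is nevertheless correct.

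#### 4.4.2. Restarting on the duality gap.

The lack of strong concavity is identified in [18, Section 4.4.1] as an obstacle to a recursion on the duality gap. It causes no difficulty here because each stage starts afresh in $y$ and competes against all of $\mathcal Y$. The only quantity passed between stages in the analysis is $P(x_{k-1})$, which the previous gap controls.

## 5. Proof of Proposition 3.1.

Equip $\mathbb X\times\mathbb Y$ with the following norm and its dual:

$$\|(x,y)\|^2\triangleq\frac{\|x\|^2}{\Theta_X}+\frac{\|y\|^2}{\Theta_Y},\qquad\|(u,v)\|_*^2=\Theta_X\|u\|_*^2+\Theta_Y\|v\|_*^2 .$$

Then $\omega$ is a prox-function of size $2$ on $\mathcal Z$. In particular, $\mathcal Z$ has diameter at most $4$, and every objective in (3.3) is $\beta$-strongly convex. Sums over $t$ run from $1$ to $T$.

We need two standard lemmas, whose sources are given in Section 1.2.1.

**Lemma 5.1.** *Run (3.3) with arbitrary vectors $p^t,q^t$ and any closed proper convex function $r$ whose domain meets $\mathcal Z$. Then, for all $z\in\mathcal Z\cap\operatorname{dom}r$,*

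$$\sum_ta_t\big[\langle q^t,z^t-z\rangle+r(z^t)-r(z)\big]\le2\beta+\sum_t\Big[\frac{a_t^2}{2\beta}\|q^t-p^t\|_*^2-\frac\beta2\|z^t-w^t\|^2\Big].$$

*Proof.* The point $z^t$ minimizes $\psi_t-a_t\langle q^t-p^t,\cdot\rangle$. By (2.1), every $z'\in\mathcal Z$ satisfies

$$\psi_t(z')-\psi_t(z^t)\ge a_t\langle q^t-p^t,z'-z^t\rangle+\frac\beta2\|z'-z^t\|^2\ge-\frac{a_t^2}{2\beta}\|q^t-p^t\|_*^2 .$$

The point $w^t$ minimizes $\psi_{t-1}$, so (2.1) also gives

$$\psi_t(z^t)-\min\psi_{t-1}\ge a_t\big[r(z^t)+\langle q^t,z^t\rangle\big]+\frac\beta2\|z^t-w^t\|^2 .$$

Take $z'$ to minimize $\psi_t$, add the two inequalities and sum over $t$. The left side telescopes to $\min\psi_T-\min\psi_0$, which is at most $\psi_T(z)\le2\beta+\sum_ta_t[r(z)+\langle q^t,z\rangle]$. ∎

**Lemma 5.2.** *Let $\xi_t$ be real martingale differences for a filtration $(\mathcal F_t)$. Suppose that $\mathbb E[\exp(\xi_t^2/d_t^2)\mid\mathcal F_{t-1}]\le e$ for constants $d_t>0$. Then, for all $\theta>0$,*

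$$\Pr\Big\{\sum_t\xi_t>2\big(\theta\textstyle\sum_td_t^2\big)^{1/2}\Big\}\le e^{-\theta}.$$

*Proof.* For every $\gamma>0$, we have $\mathbb E[e^{\gamma\xi_t}\mid\mathcal F_{t-1}]\le e^{\gamma^2d_t^2}$. If $\gamma d_t\le1$, this follows from $e^u\le u+e^{u^2}$ and Jensen's inequality. If $\gamma d_t>1$, it follows from $\gamma\xi_t\le\gamma^2d_t^2/2+\xi_t^2/(2d_t^2)$ and Jensen's inequality. Hence $\mathbb E\exp(\gamma\sum_t\xi_t)\le\exp(\gamma^2\sum_td_t^2)$. Apply Markov's inequality with $\gamma^2=\theta/\sum_td_t^2$. ∎

*Proof of Proposition 3.1.* Fix $z=(x,y)\in\mathcal Z\cap\operatorname{dom}r$.

**Step 1: the gap is at most the regret.** Let $\bar x^t\triangleq A_t^{-1}\sum_{i\le t}a_ix^i$, with $A_0=0$ and $\bar x^0\in\mathcal X$ arbitrary. The tangent inequality for $f$ at $\bar x^t$, evaluated at $\bar x^{t-1}$ and at $x$, gives

$$A_tf(\bar x^t)-A_{t-1}f(\bar x^{t-1})-a_tf(x)\le\langle\nabla f(\bar x^t),A_t\bar x^t-A_{t-1}\bar x^{t-1}-a_tx\rangle=a_t\langle\nabla f(\bar x^t),x^t-x\rangle .$$

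Since $\Phi$ is convex-concave,

$$a_t\big[\Phi(x^t,y)-\Phi(x,y^t)\big]\le a_t\langle\nabla_x\Phi(z^t),x^t-x\rangle-a_t\langle\nabla_y\Phi(z^t),y^t-y\rangle .$$

By (3.2), the two right sides add up to $a_t\langle F_t(z^t),z^t-z\rangle$. Sum over $t$, use $A_T=1$, and apply Jensen's inequality to $\Phi(\cdot,y)$, $-\Phi(x,\cdot)$ and $r$. This yields

$$S(\bar x,y)-S(x,\bar y)\le\sum_ta_t\big[\langle F_t(z^t),z^t-z\rangle+r(z^t)-r(z)\big].\tag{5.1}$$

**Step 2: two applications of Lemma 5.1.** In the product norm, the $f$-part of $F_t$ is $(L\Theta_Xa_t/A_t)$-Lipschitz. By (1.2), the $\Phi$-part is $M$-Lipschitz, since $M$ bounds the spectral norm of

$$\begin{pmatrix}L_{xx}\Theta_X&L_{yx}\sqrt{\Theta_X\Theta_Y}\\L_{yx}\sqrt{\Theta_X\Theta_Y}&L_{yy}\Theta_Y\end{pmatrix}.$$

We have $a_t\le2/T$ and $a_t^2/A_t\le4/T^2$. By (3.1), the Lipschitz constant of $a_tF_t$ is therefore at most

$$\frac{4L\Theta_X}{T^2}+\frac{2M}T\le\frac\epsilon{32}+\frac\epsilon{32}=\frac\beta2 .$$

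Write the oracle errors as $\delta^t\triangleq q^t-F_t(z^t)$ and $\eta^t\triangleq p^t-F_t(w^t)$. Then

$$a_t^2\|q^t-p^t\|_*^2\le\tfrac34\beta^2\|z^t-w^t\|^2+3a_t^2\big(\|\delta^t\|_*^2+\|\eta^t\|_*^2\big).$$

With $V\triangleq\sum_ta_t^2(\|\delta^t\|_*^2+\|\eta^t\|_*^2)$, Lemma 5.1 gives

$$\sum_ta_t\big[\langle q^t,z^t-z\rangle+r(z^t)-r(z)\big]\le2\beta+\frac{3V}{2\beta}.\tag{5.2}$$

Apply the lemma again, with $(r,p^t,q^t)$ replaced by $(0,0,-\delta^t)$. Its iterates are now $\hat z^t\triangleq\operatorname{argmin}_{\mathcal Z}\{\beta\omega-\sum_{i<t}a_i\langle\delta^i,\cdot\rangle\}$, and

$$\sum_ta_t\langle\delta^t,z-\hat z^t\rangle\le2\beta+\frac V{2\beta}.\tag{5.3}$$

The right side of (5.1) is the sum of the left sides of (5.2) and (5.3) and of $N\triangleq\sum_ta_t\langle\delta^t,\hat z^t-z^t\rangle$. Neither $V$ nor $N$ depends on $z$. Taking the supremum over $z$ gives

$$G_{\mathcal X'}(\bar x,\bar y)\le4\beta+\frac{2V}\beta+N.\tag{5.4}$$

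**Step 3: concentration.** Since $\exp(\|\cdot\|_*^2)$ is convex, the sum of the two primal errors in a call satisfies (3.4) with level $\sigma_x$. The ratio $\|\delta^t\|_*^2/\sigma^2$ is a convex combination of the corresponding ratios for its primal and dual blocks, and the same holds for $\eta^t$. Hence $\delta^t$ and $\eta^t$ satisfy (3.4) with level $\sigma$.

Let $\theta\triangleq s\lambda\ge1$. We have $\sum_ta_t^2\le\max_ta_t\le2/T$, and (3.1) gives $\theta\sigma^2/T\le s\beta^2/16$.

Jensen's inequality shows that $\mathbb E\exp\big(TV/(4\sigma^2)\big)\le e$. By Markov's inequality, except with probability at most $e^{-\theta}$,

$$\frac{2V}\beta\le\frac{8(1+\theta)\sigma^2}{\beta T}\le s\beta .$$

Both $z^t$ and $\hat z^t$ are determined before the call that produces $\delta^t$, and $\|\hat z^t-z^t\|\le4$. Lemma 5.2 therefore applies to $N$ with $d_t=4a_t\sigma$. Except with probability at most $e^{-\theta}$,

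$$N\le2\sqrt{32\,\theta\sigma^2/T}\le2\sqrt{2s}\,\beta\le3s\beta .$$

Outside these two events, (5.4) gives $G_{\mathcal X'}(\bar x,\bar y)\le4\beta+4s\beta\le s\epsilon$. ∎
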